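# THE LEAST ACTION NEEDED TO EXPLAIN AWAY AN INTERACTION: A LOGARITHMIC LAW FOR STOCHASTIC DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controlled SDE can reproduce sampled trajectories without the interactions that generated them, by supplying a shared context to coordinates that never read one another. We determine the least action this requires. For a smooth nonlinear diffusion sampled at $n$ irregular times, it is $(\kappa+o(1))\log n$, where $\kappa$ integrates an explicit semidefinite seminorm of the curl of the drift. For two variables, $\kappa=\pi^{-1}\mathbb E\int_0^T|\partial_1\mu_2-\partial_2\mu_1|\,dt$. This also gives the exact asymptotics of Wyner's common information for the sampled paths. With $N$ trajectories, $\kappa\log\min(n,N)$ is a sharp threshold: cheaper explanations can be rejected uniformly, and a slightly more expensive one is undetectable. Between two sets of coordinates, hidden mediators with arbitrary feedback save at most a factor of two in the cost of an exact fit. This follows from a nuclear-norm inequality that involves neither dimension nor smoothness. Consequently, action plus any fixed positive edge penalty, minimized jointly over drifts, controllers, contexts and hidden coordinates, recovers the skeleton of every drift whose edges have nonzero curl, including Lorenz96.

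## 1 INTRODUCTION

Two coordinates can move together without either one reading the other. A trajectory-specific controller can coordinate them from outside, and a hidden coordinate can carry information between them. A least-action principle for causal discovery is useful only if these substitutes cost more than the interaction they replace.

The PLACID study (Anonymous, 2026) raises this issue in two forms. Empirically, an unbounded and unpenalized controller takes over the fit and the structural drift collapses. Theoretically, the expected path entropy splits into a drift mismatch and the mutual information between context and path. The oracle theorem of that study holds the information term fixed. Its quantitative recovery bound further requires coverage, smooth candidates and a signal margin, and has exponent $1/(D+4)$.

We let the information term vary and minimize it. The minimum diverges logarithmically as sampling is refined, and its coefficient is determined by the drift Jacobian. Thus an energy that contains no derivatives measures a derivative of the true drift.

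Our contributions are:

- The exact leading term of the least action needed to decouple any collection of blocks of a nonlinear diffusion, and a characterization of the partitions that can be decoupled at finite action.
- A sharp threshold, with the same constant, for rejecting decoupled explanations from finitely many trajectories.
- An inequality for nonadjacent coordinates that allows any number of hidden confounders and mediators. It yields skeleton recovery under joint optimization, with no regularity imposed on the candidates.

## 2 RELATED WORK

Continuous-time structure learning includes sparse neural drifts (Bellot et al., 2022), variational latent SDEs (Wang et al., 2024), and tests of conditional or local independence (Manten et al., 2025; Christgau et al., 2023). Garcez Vicente & Salehkaleybar (2026) study latent variables in stationary linear SDEs. Our competing models may be nonlinear, path dependent and nonstationary. We ask for the least energy any of them needs.

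The least information that makes variables conditionally independent is the common information of Wyner (1975). It is known for Gaussian pairs and vectors (Xu et al., 2016; Satpathy & Cuff, 2015), and these formulas are the closest precedent for Theorem 4.1. Li & El Gamal (2017) give bounds for log-concave laws. We know of no earlier exact asymptotics for nonlinear diffusions. Entropic and semidefinite constraints on hidden causes appear in Kocaoglu et al. (2020) and Kela et al. (2020). Our semidefinite program is a complex form of minimum-trace factor analysis (Saunderson et al., 2012).

Several tools are borrowed. The Gaussian auxiliary variable is the Hubbard–Stratonovich transform, viewed as a channel as in Eldan (2020) and El Alaoui & Montanari (2022). The Poisson auxiliary variables combine ideas of Edwards & Sokal (1988) and Zhang & De Sa (2019) with dyadic decompositions like those of Li & El Gamal. Nolte et al. (2004) use imaginary cross-spectra as evidence of interaction. Bounding transmitted information by drift energy goes back to Duncan (1970).

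## 3 FRAMEWORK

### 3.1 TRUE DYNAMICS AND SAMPLING

The true process on $\mathbb R^D$ has law $P^\star$ and solves
$$dZ_t=\mu(Z_t)\,dt+dW_t,\qquad 0\le t\le T.$$
A known constant, invertible diagonal diffusion reduces to this form by rescaling.

**Assumption 3.1** (True dynamics)**.** The drift is smooth. It and each of its derivatives grow at most polynomially, and $z\cdot\mu(z)\le C(1+|z|^2)$. The initial state has all moments.

Then $\sup_t|Z_t|$ has all moments and $\mathcal A^\star=\frac12\mathbb E\int_0^T|\mu(Z_t)|^2dt$ is finite.

**Assumption 3.2** (Irregular sampling)**.** The deterministic grid $0=t_0<\dots<t_n=T$ has largest gap $h=n^{-1+o(1)}$.

Both assumptions hold throughout. Write $X$ for the vector of normalized increments $(Z_{t_a}-Z_{t_{a-1}})/\sqrt{t_a-t_{a-1}}$, and $X_I$ for its restriction to coordinates in $I$. The *curl* is the antisymmetric matrix field
$$\Omega_{jk}=\partial_j\mu_k-\partial_k\mu_j .$$

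### 3.2 EXPLANATIONS AND THEIR ACTION

An *explanation* consists of a random context $\xi$ in a standard Borel space and a process
$$dY_t=u_t\,dt+dW_t$$
in any finite dimension at least $D$. The initial state is a function of $\xi$. The drift $u$ is progressive for the filtration generated by $\xi$ and $Y$, and $W$ is a Brownian motion in that filtration. The *action* is
$$\mathcal A=\tfrac12\,\mathbb E\int_0^T|u_t|^2dt .$$
The first $D$ coordinates are observed and the others are hidden. The explanation *matches the samples* if its observed coordinates have the true law on the grid. We also use $X$ for its observed normalized increments.

The context is free of charge and may contain entire paths of exogenous confounders. Here $u$ is the sum of structural drift and control, so moving an edge into the controller does not remove it. Charging only the departure from a structural drift of bounded energy would change $\sqrt{\mathcal A}$ by $O(1)$.

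### 3.3 TWO WAYS TO OMIT AN INTERACTION

Fix disjoint nonempty blocks $I_1,\dots,I_r\subset\{1,\dots,D\}$ with $r\ge2$, and let $K$ contain the remaining observed coordinates. A pair of coordinates is *separated* if its members lie in different blocks.

An explanation is *separating* if it has no hidden coordinates and the paths $Y^{I_1},\dots,Y^{I_r}$ are conditionally independent given $\xi$ and the path $Y^K$. For $K=\emptyset$ and finite action, this says exactly that each block's drift reads only the context and that block's past (Appendix A.1). Singleton blocks with $K=\emptyset$ describe complete controller takeover.

In a general explanation, $I_1$ and $I_2$ are *nonadjacent* if $u^{I_1}$ is progressive for the filtration generated by $\xi$ and the coordinates outside $I_2$, and conversely. Every other coordinate, observed or hidden, may read and be read by both sets.

## 4 HOW MUCH ACTION DOES IT TAKE TO REMOVE AN INTERACTION?

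### 4.1 THE LOGARITHMIC LAW

For a real antisymmetric matrix $\Omega$, with $\mathrm i=\sqrt{-1}$, define
$$\Phi(\Omega)=\min\{\operatorname{tr}R:\ R\text{ Hermitian},\ R\succeq0,\ R_{jk}=\mathrm i\,\Omega_{jk}\text{ for all separated }j,k\},$$
and set
$$\kappa=\frac1{2\pi}\,\mathbb E\int_0^T\Phi(\Omega(Z_t))\,dt. \tag{1}$$
For two blocks, $\Phi(\Omega)=2\|\Omega_{I_1I_2}\|_*$, where $\|\cdot\|_*$ is the nuclear norm. For two single coordinates, (1) becomes
$$\kappa_{jk}=\frac1\pi\,\mathbb E\int_0^T|\partial_j\mu_k-\partial_k\mu_j|(Z_t)\,dt .$$
Since $Z_t$ has full support for $t>0$, we have $\kappa>0$ exactly when some separated entry of $\Omega$ is not identically zero.

**Theorem 4.1** (Least action of decoupling)**.** *Let $\mathcal A^{\rm sep}_n$ be the infimum of the action over separating explanations that match the samples. Then*
$$\mathcal A_n^{\rm sep}=(\kappa+o(1))\log n .$$
*In particular, if $K=\emptyset$ and $Z_0$ is deterministic, Wyner's common information satisfies*
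$$\inf\{\mathsf I(X;\xi):X_{I_1},\dots,X_{I_r}\text{ are independent given }\xi\}=(\kappa+o(1))\log n .$$

Here $\mathsf I$ denotes mutual information. The proof occupies Appendices A.1–A.5. At temporal frequency $\omega$, the increments have local cross-spectrum close to $\mathrm i\Omega/\omega$. A common cause must pay for the magnitude of this correlation, which produces a harmonic sum. The converse construction cancels the nonlinear path likelihood exactly, using one Gaussian channel per short time window and many inexpensive Poisson channels.

**Proposition 4.2** (Decoupling at finite action)**.** *Let $K=\emptyset$. The following are equivalent:*

1. *$\Omega_{jk}\equiv0$ for every separated pair.*
2. *$\mathcal A_n^{\rm sep}$ is bounded in $n$.*
3. *Some separating explanation of finite action has the full path law $P^\star$.*

Appendix A.6 gives the proof. For a partition there is therefore no regime between bounded and logarithmic cost.

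### 4.2 A SHARP THRESHOLD FOR FINITE DATA

Suppose $N$ independent trajectories are observed. Under an explanation, each receives a fresh context. Put $L=\log\min(n,N)$, allowing $n=\infty$ for continuous observation.

**Theorem 4.3** (Detection threshold)**.** *Fix $c>0$ and let $L\to\infty$.*

1. *If $c<\kappa$, there are tests whose rejection probability tends to one under $P^\star$, and to zero uniformly over all separating explanations of action at most $cL$.*
2. *If $c>\kappa$, there are separating explanations of action at most $cL$ whose $N$-trajectory data law approaches the true one in total variation.*

The proof is in Appendix A.7. When $\kappa>0$, excluding an action budget $A$ takes $\exp((1+o(1))A/\kappa)$ trajectories and as many observation times. Neither resource can substitute for the other.

### 4.3 HIDDEN MEDIATORS AND FEEDBACK

A hidden coordinate can observe one block and steer another. Its ability to do so is still limited by its energy.

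**Theorem 4.4** (Nonadjacency inequality)**.** *Suppose $I_1,I_2$ are nonadjacent in an explanation of finite action. Let $\alpha_1^2,\alpha_2^2,\alpha_0^2$ be the values of $\mathbb E\int|u_t|^2dt$ restricted to $I_1$, to $I_2$, and to all other coordinates. On every grid,*
$$\big\|\mathbb E[X_{I_1}X_{I_2}^\top]\big\|_*\le\alpha_1\alpha_2+\alpha_0\alpha_1+\alpha_0\alpha_2\le2\mathcal A. \tag{2}$$
*Let $\mathcal A_n^{\rm hid}$ be the infimum of the action over such explanations that match the samples, and compute $\kappa$ for these two blocks. Then*
$$(\kappa/2-o(1))\log n\le\mathcal A_n^{\rm hid}\le O(\log n).$$
*If $K=\emptyset$, the upper bound is $(\kappa+o(1))\log n$. For any $K$, part 1 of Theorem 4.3 holds against all such explanations when $c<\kappa/10$.*

Appendix A.8 proves the theorem. Inequality (2) does not use Assumptions 3.1 or 3.2. Its constant is independent of the grid, the observed dimension and the number of hidden coordinates.

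### 4.4 STRUCTURAL RECOVERY UNDER JOINT OPTIMIZATION

The true skeleton $G^\star$ joins distinct $j,k$ when $\partial_j\mu_k\not\equiv0$ or $\partial_k\mu_j\not\equiv0$. For an undirected graph $G$ with $|G|$ edges, let $\mathcal A_n(G)$ be the infimum of the action over explanations that match the samples and make every observed pair outside $G$ nonadjacent.

**Corollary 4.5** (Least action selects the skeleton)**.** *Suppose $\Omega_{jk}\not\equiv0$ on every edge of $G^\star$. If $\lambda_n/h\to\infty$ and $\lambda_n=o(\log n)$, then for large $n$ the unique minimizer of*
$$\mathcal A_n(G)+\lambda_n|G|$$
*is $G^\star$. If instead $\liminf\lambda_n/\log n$ exceeds the value of $\kappa$ for the partition into singletons, the minimizer is eventually the empty graph.*

The proof is in Appendix A.9. Every fixed positive penalty is admissible, however weak the edges are. An edge that is present in only one direction satisfies the curl condition automatically.

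## 5 EXAMPLES

**A linear pair.** For $\mu(z)=(0,az_1)$ and $Z_0=0$, the common information is $(|a|T/\pi+o(1))\log n$. The mutual information between the two complete paths is at most $a^2T^2/4$.

**Lorenz96.** Let $D\ge5$ and $\mu_j=(z_{j+1}-z_{j-2})z_{j-1}-z_j+F$, with cyclic indices and isotropic additive noise. The drift conditions of Assumption 3.1 hold. In simulator units,
$$\kappa_{j-2,j}=\frac1\pi\mathbb E\int_0^T|Z^{j-1}_t|\,dt,\qquad \kappa_{j-1,j}=\frac1\pi\mathbb E\int_0^T|Z^{j+1}_t-2Z^{j-2}_t|\,dt .$$
Both are positive, so Corollary 4.5 recovers the whole skeleton.

**Gradient systems.** If $\mu$ is a gradient, Proposition 4.2 decouples all coordinates at finite action, even when $G^\star$ is complete. A large fixed penalty then selects the empty graph. The curl condition in Corollary 4.5 therefore cannot be dropped.

## 6 DISCUSSION AND CONCLUSION

Action detects structure through a divergence. A controller can imitate a nonreciprocal interaction on any finite grid, but it pays a fixed amount for each additional octave of temporal resolution. Theorem 4.1 identifies that amount, and Theorem 4.3 shows that it is also the statistical limit. The slow growth explains why exponentially much data is needed to exclude a large action budget.

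The results assume known additive noise and observed physical coordinates. They concern adjacency and do not orient edges. Corollary 4.5 is a statement about population minimizers, not about a training algorithm. The tests use weights chosen for the alternative, and the $o(1)$ terms depend on the true drift. The exact constant in the presence of mediators remains open.

## REPRODUCIBILITY STATEMENT

There are no numerical experiments. Appendix A contains all proofs and states the external results they use.

## AI USE STATEMENT

An AI system produced this paper, including its proofs.

## A PATH ENTROPY, SPECTRAL WITNESSES, AND EXACT DECOUPLING

Constants $C$ may depend on the true dynamics and on $T$. Constants $C_\delta$ may also depend on a window size $\delta$. Neither depends on the grid or the explanation.

### A.1 Entropy identities and time windows

Write $\mathbb W$ for Wiener measure started from the relevant initial law, and $\gamma$ for standard Gaussian measure. We use three standard facts. For the first two, see Föllmer (1985), Léonard (2012) and Lehec (2013). Both also hold conditionally on a context.

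- **(F1)** If $dY=u\,dt+dW$ with $u$ adapted and of finite energy, then $\mathrm{KL}(\mathrm{Law}(Y)\|\mathbb W)\le\frac12\mathbb E\int|u|^2dt$. Equality holds if $u$ is progressive for the filtration of $Y$.
- **(F2)** Every law of finite entropy relative to $\mathbb W$ has such a representation, with $u$ progressive for the filtration of $Y$.
- **(F3)** $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^f$. In particular, $|\mathbb E_Qx|^2\le2\,\mathrm{KL}(Q\|\gamma)$.

Suppose $K=\emptyset$ and each block reads only $\xi$ and its own past. By (F1), the joint relative entropy given $\xi$ is the sum of the block relative entropies. The blocks are therefore independent given $\xi$. Applying (F2) to each block gives the converse.

Let $\xi$ be jointly distributed with the true path and determine $Z_0$. Put
$$\mathcal K(\xi)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X\mid\xi)\|\gamma),\qquad\text{so that}\qquad\mathcal K(\xi,\eta)=\mathcal K(\xi)+\mathsf I(X;\eta\mid\xi). \tag{3}$$
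Suppose the $X_{I_a}$ are independent given $(\xi,X_K)$. Keep $(\xi,X)$ and join the sampled points by fresh Brownian bridges. By (F2), this is a separating explanation that matches the samples and has action $\mathcal K(\xi)$. Conversely, data processing shows that any matching explanation has action at least $\mathcal K(\xi)\ge\mathcal K(Z_0)$.

For deterministic $Z_0$, we have $\mathcal K(\xi)=\mathsf I(X;\xi)+\mathcal K(Z_0)$ and $\mathcal K(Z_0)\le\mathcal A^\star$. The second statement of Theorem 4.1 thus follows from the first.

Let $P_n$ be the path law obtained by joining true samples with Brownian bridges. The continuous Euler scheme also has Brownian bridges between samples. The chain rule and Girsanov's theorem therefore give
$$\mathcal A^\star-\mathcal K(Z_0)=\mathrm{KL}(P^\star\|P_n)\le\tfrac12\sum_a\mathbb E\int_{t_{a-1}}^{t_a}|\mu(Z_t)-\mu(Z_{t_{a-1}})|^2dt\le Ch. \tag{4}$$

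Fix $0<\delta<\min(1,T)$. Once $h<\delta$, group the grid intervals into consecutive windows $J$ of length $|J|\in[\delta,3\delta]$, with left endpoints $s_J$. The function $\Phi$ is a seminorm, hence Lipschitz, so
$$\sum_J|J|\,\mathbb E\,\Phi(\Omega(Z_{s_J}))=2\pi\kappa+O(\sqrt\delta). \tag{5}$$
The program defining $\Phi$ is strictly feasible. Semidefinite duality gives
$$\Phi(\Omega)=\max\{\operatorname{tr}(\Theta\,\mathrm i\Omega):\ \Theta\text{ Hermitian, supported on separated pairs},\ \Theta\preceq\mathrm{Id}\}. \tag{6}$$
A feasible $\Theta$ has trace zero, so $\|\Theta\|_{\rm op}\le D$. We choose primal and dual optimizers measurably.

### A.2 A spectral witness

Let $\bar Z$ be the polygon through the samples, and take an integer $1\le M\le\delta/(2\pi h)$. On a window of length $\ell$, define for $1\le m\le M$
$$\omega_m=\frac{2\pi m}{\ell},\qquad e_m(t)=\ell^{-1/2}e^{-\mathrm i\omega_m(t-s_J)},\qquad z_m=\int_Je_m\,d\bar Z\in\mathbb C^D .$$
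Let $\Theta_J$ maximize (6) at $\Omega(Z_{s_J})$, and set
$$S=\sum_JS_J,\qquad S_J=\sum_{m\le M}z_m^*\Theta_Jz_m .$$

For block $I_a$, put $Q_{J,a}=\sum_m|z_m^{I_a}|^2$. The functions $e_m$ and their conjugates form an orthonormal family. Hence $Q_{J,a}$ is at most half the squared norm of that block's normalized increments in $J$. Under $\mathbb W$, it is stochastically dominated by a $\mathrm{Gamma}(DM,1)$ variable.

Define $\tilde z_m$ by setting all coefficients of block $I_a$ in window $J$ to zero when $Q_{J,a}>8DM$. Let $\tilde S$ be the resulting statistic. Both $S$ and $\tilde S$ are functions of the samples, so they can be evaluated under any explanation.

**Lemma A.1.** *Under $P^\star$, both $\mathbb ES$ and $\mathbb E\tilde S$ are at least $(\kappa-C\sqrt\delta)\log M-C_\delta$.*

*Proof.* Fix a window and a mode, and drop the index $m$. Let $g$ be the step function obtained by averaging $e$ over each grid interval. Then
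$$z=w+d,\qquad w=\int_Jg\,dW,\qquad d=\int_Jg\,\mu(Z_t)\,dt .$$
Given the past at $s_J$, the matrix $\mathbb E[ww^*]$ is diagonal and contributes nothing to $\mathbb ES$. By Bessel's inequality, $\sum_m|d_m|^2\le\int_J|\mu|^2dt$. The terms quadratic in $d$ thus contribute $O(1)$ in total.

For the cross terms, let $G(t)=\int_t^{s_J+\ell}g$, which vanishes at both ends of $J$. At grid times it equals $(e(t)-\ell^{-1/2})/(\mathrm i\omega)$, and elsewhere it differs from this expression by at most $2h/\sqrt\ell$. Also $|g-e|\le\omega h/\sqrt\ell$ and $\omega h\le1$. Consequently,
$$|G|\le\frac4{\omega\sqrt\ell},\qquad\Big|\int_JG\bar g\,dt-\frac1{\mathrm i\omega}\Big|\le4h .$$
With $\mathcal L$ the true generator, integration by parts and Itô's formula give
$$d^j=\int_JG\,\nabla\mu_j(Z_t)\cdot dW_t+\int_JG\,\mathcal L\mu_j(Z_t)\,dt .$$
The last term has $L^2$ norm at most $C\sqrt\ell/\omega$. Freezing $\nabla\mu_j$ at $Z_{s_J}$ causes an error of the same order. The Itô isometry now yields
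$$\mathbb E\big[d^j\overline{w^k}+w^j\overline{d^k}\ \big|\ \mathcal F_{s_J}\big]=\frac{\mathrm i\,\Omega_{jk}(Z_{s_J})}{\omega}+O_{L^1}\Big(\frac{\sqrt\ell}\omega+h\Big).$$
Pair this with $\Theta_J$ and use $\sum_m\omega_m^{-1}=\frac\ell{2\pi}(\log M+O(1))$ and $Mh\le\delta$. Equations (5) and (6) give the claim for $S$.

If $Q_{J,a}>8DM$, then either $\sum_m|w^{I_a}_m|^2>2DM$ or $\int_J|\mu|^2dt>2DM$. Both events have probability $O(M^{-2})$. Every $Q_{J,a}$ has $L^2$ norm $O(M)$, so Cauchy–Schwarz gives $\mathbb E|S-\tilde S|\le C_\delta$. □

### A.3 The lower bound

**Lemma A.2.** *Every separating explanation satisfies $\mathbb E\tilde S\le\mathcal A$. Every explanation satisfies $\mathbb E\tilde S^2\le C_\delta M(1+\mathcal A)$.*

*Proof.* Restrict the coefficient vectors to coordinates outside $K$. Under $\mathbb W$ the blocks are independent and symmetric, and truncation can only decrease the hyperbolic cosine of a linear functional of one block. Thus, for any complex array $\theta$,
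$$\mathbb E_{\mathbb W}\exp\big(2\operatorname{Re}\langle\theta,\tilde z\rangle\big)\le\mathbb E_{\mathbb W}\exp\big(2\operatorname{Re}\langle\theta,z\rangle\big)\le e^{|\theta|^2}. \tag{7}$$

In a separating explanation, condition on $\xi$, the path $Y^K$, and all samples up to $s_J$. The blocks remain independent. Let $v_m$ be the conditional mean of $\tilde z_m$. Since $\Theta_J$ is supported on separated pairs, the conditional mean of $\tilde S_J$ is
$$\sum_mv_m^*\Theta_Jv_m\le\sum_m|v_m|^2 .$$
Apply (F3) and (7) with $\theta=v$. The right side is then bounded by the conditional entropy, relative to $\gamma$, of the normalized block increments in $J$. By the chain rule and (F1), the expectations of these entropies sum to at most $\mathcal A$.

For the second claim, consider the part of $\tilde S_J$ that couples two given blocks. Under $\mathbb W$, condition on the past and on one of the two blocks. Its truncated coefficients have squared norm at most $8DM$, so by (7) this part is sub-Gaussian with variance proxy $CM$. There are at most $C_\delta$ such parts, and hence $\mathbb E_{\mathbb W}\exp(\tilde S^2/(C_\delta M))\le2$. Apply (F3) and (F1). □

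Take $M=\lfloor\delta/(2\pi h)\rfloor$, so that $\log M\sim\log n$. Lemmas A.1 and A.2, followed by $\delta\downarrow0$, give $\liminf\mathcal A_n^{\rm sep}/\log n\ge\kappa$.

### A.4 Removing a weak coupling exactly

The next lemma cancels one term of a log density at a cost proportional to its size.

**Lemma A.3.** *Let $\zeta$ and $U\in\mathbb R^d$ be random. Suppose $F(\zeta,x)$ is measurable, is $C^1$ in $x$, and satisfies $|F|+|\nabla_xF|\le\rho(\zeta)(1+|x|)^p$. There is a discrete variable $\eta$, drawn given $(\zeta,U)$, whose likelihood has the form*
$$e^{-F(\zeta,U)}\prod_{l=1}^df_l(\eta,\zeta,U_l)$$
*and which satisfies $\mathsf I(U;\eta\mid\zeta)\le C_{p,d}\,\mathbb E[\rho(\zeta)(1+|U|)^{p+1}]$.*

*Proof.* Fix $\zeta$. For a large enough constant $C_0=C_0(p,d)$, the function
$$F_+(x)=F(x)+C_0\rho\sum_l(1+|\lfloor x_l\rfloor|)^p$$
is nonnegative. For a half-open dyadic cube $V$ of side $2^{-m}$, $m\ge0$, define
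$$\lambda_V=\inf_VF_+-\inf_{\mathrm{parent}(V)}F_+,$$
omitting the second term when $m=0$. Write $\langle V\rangle=1+\operatorname{dist}(0,V)$. The added sum is constant on unit cubes, so
$$0\le\lambda_V\le C\rho\,2^{-m}\langle V\rangle^p,\qquad\sum_V\lambda_V\mathbf 1_V=F_+ .$$

Draw independent Poisson variables $\eta_V$ with means $\lambda_V\mathbf 1_V(U)$. Almost surely finitely many are nonzero. Their likelihood is
$$e^{-F_+(U)}\prod_V\frac{(\lambda_V\mathbf 1_V(U))^{\eta_V}}{\eta_V!}.$$
This has the required form, because indicators of cubes factor over coordinates.

To bound the information, compare with independent Poisson variables of means $\lambda_Vq_V$, where $q_V=2^{-md}\langle V\rangle^{-p-d-1}$. This reference law does not depend on $U$. The relative entropy with respect to it is at most
$$\sum_{V\ni U}\lambda_V\log\frac1{q_V}+\sum_V\lambda_Vq_V\le C\rho(1+|U|)^{p+1}.$$
Taking expectations proves the claim. □

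### A.5 The upper bound

We construct a context jointly with the true path and then apply the construction following (3).

**Step 1: reveal the bridges and coarse positions.** Let $\beta=Z-\bar Z$. Under $\mathbb W$, the vector $X$ is standard Gaussian and independent of $(Z_0,\beta)$. Under $P^\star$, its conditional density relative to $\gamma$ is therefore proportional to $e^\Lambda$, where
$$\Lambda=\int_0^T\mu(Z_t)\circ dZ_t-\int_0^T\Psi(Z_t)\,dt,\qquad\Psi=\tfrac12(\operatorname{div}\mu+|\mu|^2).$$
The chain rule gives $\mathcal K(Z_0,\beta)\le\mathcal A^\star$. These bridges serve only as auxiliary variables. The final explanation uses fresh ones.

Round each $Z_{s_J}$ coordinatewise to $\sqrt\delta\,\mathbb Z$, and call the result $\hat Z_J$. Set $\zeta=(Z_0,\beta,(\hat Z_J)_J)$. The rounded variables have total entropy at most $C_\delta$, so $\mathcal K(\zeta)\le C_\delta$.

Call a quantity *local* if it depends only on auxiliary variables and on the samples of one coordinate. Conditioning on the rounded positions multiplies $e^\Lambda$ by local indicators.

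**Step 2: replace the path by its polygon.** Let $\Gamma(z,z')$ be the line integral of $\mu$ along the segment from $z$ to $z'$. On a grid interval $[s,s+\tau]$, put
$$z=Z_s,\quad v=\frac{Z_{s+\tau}-Z_s}{\sqrt\tau},\quad b_t=\frac{\beta_{s+\tau t}}{\sqrt\tau},\quad H(z,y)=\frac{\mu(z+\sqrt\tau y)-\mu(z)}{\sqrt\tau}.$$
The contribution of this interval to $\Lambda$ is $\Gamma(Z_s,Z_{s+\tau})+F(b;z,v)$, where
$$\frac{F(b;z,v)}{\tau}=\int_0^1H(z,b_t+tv)\circ d(b_t+tv)-\int_0^1H(z,tv)\cdot v\,dt-\int_0^1\Psi\big(z+\sqrt\tau(b_t+tv)\big)dt .$$
All derivatives of $H$ grow polynomially, uniformly in $\tau\le T$.

To define the first integral for all $(z,v)$ at once, we use the following facts about $\frac25$-Hölder rough paths (Friz & Hairer, 2020).

- A Brownian motion plus a random Lipschitz path almost surely has a canonical lift, the limit of its dyadic polygons. The homogeneous norm of this lift is at most a constant times the sum of the Brownian norm, which has all moments, and the Lipschitz constant.
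- Integration along a lift is linear in the one-form. It is bounded by a polynomial in the norm of the lift, times the $C^2$ norm of the form on a ball containing the path.
- For continuous semimartingales, it agrees with Stratonovich integration.

Under $P^\star$, the path $b$ is a Brownian motion plus a path of Lipschitz constant at most $\sqrt\tau\sup_t|\mu(Z_t)|+|v|$. Its lift is a function of $b$, and its norm $\|b\|$ has uniformly bounded moments. Regard $(z,v)$ as parameters of a one-form integrated along $(b_t,t)$. For some fixed $p$, this gives
$$|F|+|\nabla_{z,v}F|\le C\tau(1+\|b\|)^p(1+|z|+|v|)^p .$$
Each entry of $(z,v)$ is local. Lemma A.3 therefore cancels $F$ at information cost $C\tau$. The total over all grid intervals is at most $CT$.

**Step 3: freeze the curl.** In each window, bisect the list of grid intervals recursively. A split of $[s,t]$ at a grid time $s'$ gives, by Stokes' theorem,
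$$\Gamma(Z_s,Z_{s'})+\Gamma(Z_{s'},Z_t)-\Gamma(Z_s,Z_t)=\tau\int_{\substack{a,a'\ge0\\a+a'\le1}}x^\top\Omega\big(Z_s+\sqrt\tau(ax+a'y)\big)\,y\ da\,da'. \tag{8}$$
Here $\tau=t-s$, $x=(Z_{s'}-Z_s)/\sqrt\tau$ and $y=(Z_t-Z_s)/\sqrt\tau$. The integral of $\mu$ along the polygon in $J$ is the sum of these fluxes plus one chord integral. Lemma A.3 cancels all the chord integrals at total cost $C_\delta$.

Replace $\Omega$ in (8) by $\hat\Omega_J=\Omega(\hat Z_J)$. The error is a function of $\hat Z_J$ and
$$U=\big((Z_s-\hat Z_J)/\sqrt\delta,\ x,\ y\big),$$
whose entries are local and have uniformly bounded moments. Since $\tau\le3\delta$, the error satisfies the hypothesis of Lemma A.3 with $\rho=C\tau\sqrt\delta\,(1+|\hat Z_J|)^p$. At each recursion depth the spans $\tau$ sum to at most $T$, and there are at most $\lceil\log_2n\rceil$ depths. All these errors can be cancelled at total cost $C\sqrt\delta\log n$.

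Let $x_J$ collect the normalized increments in $J$. Write $\Delta_a$ for the unnormalized increments and $\tau_a$ for the gaps. The linear field $\frac12\hat\Omega_J^\top(z-Z_{s_J})$ has curl $\hat\Omega_J$ and zero integral along the chord. Applying (8) to it shows that the frozen fluxes sum to
$$\tfrac12\sum_{a<a'}\Delta_a^\top\hat\Omega_J\Delta_{a'}=\tfrac12x_J^\top(B_J\otimes\hat\Omega_J)x_J,\qquad(B_J)_{aa'}=\tfrac12\operatorname{sgn}(a'-a)\sqrt{\tau_a\tau_{a'}}. \tag{9}$$

The matrix $B_J$ is the compression to step functions of the operator on $L^2(J)$ with kernel $\frac12\operatorname{sgn}(t'-t)$. The antiperiodic exponentials diagonalize this operator, and its singular values are $|J|/(\pi|2m+1|)$ for $m\in\mathbb Z$. Compression does not increase singular values, and $B_J$ has rank at most $n$. Therefore
$$\|B_J\|_{\rm op}\le\frac{|J|}\pi,\qquad\|B_J\|_*\le\frac{|J|}\pi(\log n+C). \tag{10}$$

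**Step 4: cancel the leading term.** Let $R=R'+\mathrm iR''$, with $R',R''$ real, attain $\Phi(\hat\Omega_J)$. Put $|B_J|=(B_J^\top B_J)^{1/2}$ and define the real symmetric matrix
$$\Sigma_J=|B_J|\otimes R'+B_J\otimes R''.$$
On an eigenvector of $B_J$ with eigenvalue $\pm\mathrm i\sigma$, it acts as $\sigma(R'\pm\mathrm iR'')\succeq0$. Thus
$$\Sigma_J\succeq0,\qquad\operatorname{tr}\Sigma_J=\|B_J\|_*\Phi(\hat\Omega_J),\qquad\|\Sigma_J\|_{\rm op}\le|J|\,\Phi(\hat\Omega_J).$$

Reveal $\eta_J=\Sigma_J^{1/2}x_J+g_J$, where $g_J$ is fresh standard Gaussian noise. As a function of $x_J$, its likelihood is proportional to
$$\exp\big(\eta_J^\top\Sigma_J^{1/2}x_J-\tfrac12x_J^\top\Sigma_Jx_J\big).$$
The linear term is a sum of local terms. On separated pairs, $R'=0$ and $R''=\hat\Omega_J$. The quadratic term therefore cancels every entry of (9) that couples different blocks.

The information cost of $\eta_J$ is at most $\frac12\mathbb E[x_J^\top\Sigma_Jx_J]$. Write $x_J=w+d$, where $w$ is standard Gaussian and independent of $\hat Z_J$, and $|d|^2\le\int_J|\mu|^2dt$. Then
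$$\tfrac12\mathbb E[x_J^\top\Sigma_Jx_J]\le\tfrac12(1+\delta)\,\mathbb E\operatorname{tr}\Sigma_J+C_\delta .$$
Equation (5) remains valid with $\hat Z_J$ in place of $Z_{s_J}$. Together with (10), it bounds the total Gaussian cost by $(\kappa+C\sqrt\delta)\log n+C_\delta$.

**Step 5: assemble the context.** Draw the finitely many channel outputs independently given $(X,\zeta)$. Let $\xi$ consist of these outputs and $\zeta$. By Bayes' formula, the density of $X$ given $\xi$ is a product of local factors and quadratic exponential factors that couple no separated pair. The blocks are therefore independent given $(\xi,X_K)$.

Information is subadditive over conditionally independent channels, so (3) gives
$$\mathcal A_n^{\rm sep}\le\mathcal K(\xi)\le(\kappa+C\sqrt\delta)\log n+C_\delta .$$
Let $n\to\infty$ and then $\delta\downarrow0$. With Appendix A.3, this proves Theorem 4.1. The constructed explanation has path law $P_n$. □

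### A.6 Vanishing curl

In Proposition 4.2, statement 3 implies 2 directly, and 2 implies 1 by Theorem 4.1.

Assume statement 1. The identity $\partial_l\Omega_{jk}+\partial_j\Omega_{kl}+\partial_k\Omega_{lj}=0$ shows that the curl within a block depends only on that block's coordinates. Each flux (8) is then a sum of functions of single blocks and needs no cancellation. Use the one window $[0,T]$, reveal $(Z_0,\beta)$, and cancel only the terms of Step 2 and the single chord. This gives separating explanations with path laws $P_n$ and action bounded independently of $n$.

Consider the random probability measures $\mathrm{Law}(Y\mid\xi)$ in these explanations. Their means $P_n$ converge to $P^\star$ by (4), so their distributions are tight. Block-product laws with a deterministic initial state form a weakly closed set. The relative entropy of $Y-Y_0$ is weakly lower semicontinuous. A subsequential limit is therefore a random block-product law with mean $P^\star$ and finite expected entropy. Take this random law as the context and apply (F2). □

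### A.7 Finite data

For part 1 of Theorem 4.3, use a uniform grid with $N$ intervals if observation is continuous. Take $M=\lfloor\min(N,\delta/(2\pi h))\rfloor$, so that $\log M\sim L$. Fix $c<c'<\kappa$ and choose $\delta$ small enough.

By Lemma A.1, the true mean of $\tilde S$ is eventually at least $c'L$. By Lemma A.2, its mean under any separating explanation within the budget is at most $cL$. In both cases its average over $N$ trajectories has variance at most $C_\delta M(1+L)/N=O(L)$. Reject when this average exceeds $(c+c')L/2$. Chebyshev's inequality bounds both error probabilities by $O(1/L)$, uniformly over the explanations.

For part 2, suppose first that $n\le N\log N$. Then $\log n\sim L$, and Theorem 4.1 gives an exact match within the budget. Otherwise apply Appendix A.5 on a uniform grid with $n'=\lceil N\log N\rceil$ intervals. The action is at most $(\kappa+o(1))L$. By (4), the relative entropy for $N$ complete paths is at most $CN/n'\to0$. Pinsker's inequality completes the proof. □

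### A.8 The nonadjacency inequality

We prove that
$$\mathbb E[X_{I_1}^\top OX_{I_2}]\le\alpha_1\alpha_2+\alpha_0\alpha_1+\alpha_0\alpha_2 \tag{11}$$
for every $\xi$-measurable matrix $O$ with $\|O\|_{\rm op}\le1$. Duality then gives the first inequality in (2). The second holds because $\alpha_0^2+\alpha_1^2+\alpha_2^2=2\mathcal A$.

Split $X_{I_a}=w_a+d_a$ into its noise and drift parts, so that $\mathbb E|d_a|^2\le\alpha_a^2$. Then $\mathbb E[w_1^\top Ow_2]=0$ and $\mathbb E[d_1^\top Od_2]\le\alpha_1\alpha_2$.

Let $Y'$ collect all coordinates outside $I_1$. Given $\xi$, the path $W^{I_1}$ is Brownian, so
$$\mathsf I(W^{I_1};Y'\mid\xi)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(W^{I_1},Y'\mid\xi)\|\mathbb W)-\mathbb E\,\mathrm{KL}(\mathrm{Law}(Y'\mid\xi)\|\mathbb W).$$
By (F1), the first term is at most $\frac12(\alpha_0^2+\alpha_2^2)$.

For the second term, the innovation theorem says that the drift of $Y'$ in the filtration of $(\xi,Y')$ is the optional projection of its original drift. Nonadjacency means that this projection leaves $u^{I_2}$ unchanged. The equality case of (F1) bounds the second term below by $\frac12\alpha_2^2$. Thus $\mathsf I(W^{I_1};Y'\mid\xi)\le\frac12\alpha_0^2$, and (F3) yields
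$$\mathbb E\,\big|\mathbb E[w_1\mid\xi,Y']\big|^2\le\alpha_0^2 .$$
The vector $Od_2$ is a function of $(\xi,Y')$. Hence $\mathbb E[w_1^\top Od_2]\le\alpha_0\alpha_2$. By symmetry, $\mathbb E[d_1^\top Ow_2]\le\alpha_0\alpha_1$. This proves (11).

For two blocks, $\Theta_J\preceq\mathrm{Id}$ forces its off-diagonal block to be a contraction. Therefore $|S_J|\le2\sqrt{Q_{J,1}Q_{J,2}}$, and $S_J$ is a bilinear form of norm at most one in the normalized increments. Apply (11) on each window, adding the entire past $Y_{[0,s_J]}$ to the context. This preserves nonadjacency. Summing over windows gives
$$\mathbb ES\le2\mathcal A .$$
Lemma A.1 now gives the lower bound on $\mathcal A_n^{\rm hid}$. The upper bounds follow from Theorem 4.1 for the partition $(I_1,\ I_2\cup K)$.

For the testing claim, put $Q'_{J,a}=Q_{J,a}\mathbf 1\{Q_{J,a}>8DM\}$, so that $|S-\tilde S|\le2\sum_{J,a}Q'_{J,a}$. Under $\mathbb W$ these variables are independent, and
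$$\mathbb E_{\mathbb W}e^{Q'_{J,a}/4}\le1+e^{-2DM}\,\mathbb E_{\mathbb W}e^{Q_{J,a}/2}\le1+e^{-2DM}2^{DM}\le2 .$$
By (F3), $\mathbb E|S-\tilde S|\le8\mathcal A+C_\delta$. Hence $\mathbb E\tilde S\le10\mathcal A+C_\delta$. The variance bound in Lemma A.2 holds for every explanation, so the test of Appendix A.7 applies whenever $10c<\kappa$. This completes the proof of Theorem 4.4. □

### A.9 Recovery of the skeleton

The true dynamics give $\mathcal A_n(G^\star)\le\mathcal A^\star$. Under the first condition on $\lambda_n$, the objective at $G^\star$ is thus $o(\log n)$.

If $G$ omits an edge $\{j,k\}$ of $G^\star$, Theorem 4.4 gives $\mathcal A_n(G)\ge(\kappa_{jk}/2-o(1))\log n$ with $\kappa_{jk}>0$. If $G$ strictly contains $G^\star$, then (4) gives $\mathcal A_n(G)\ge\mathcal A^\star-Ch$, while the penalty increases by at least $\lambda_n\gg h$. There are finitely many graphs, so $G^\star$ is eventually the unique minimizer.

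Finally, Theorem 4.1 for the singleton partition gives $\mathcal A_n(\emptyset)\le(\kappa+o(1))\log n$, and every nonempty graph pays at least $\lambda_n$. This proves the last statement of Corollary 4.5. □
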